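\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}_\kappa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{How Much Throughput Must Phase-Scattering Cost?\\
Matching Bounds for Open-Loop Scheduling in the\\
Averaged Model of Power-Capped Training Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI training jobs that share a power cap can phase-lock through the throttle,
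which raises the aggregate swing of $N$ jobs from order $\sqrt N$ to order $N$.
Le Roux Tardif, who described this mechanism, proposed to prevent it by
detuning the iteration rates, at a throughput cost linear in the coupling. We
determine how far the cost can be lowered when slowdowns may vary in time. The
setting is the averaged model of that work, with identical jobs and all
harmonics. Each job follows an independent copy of a random open-loop program.
The program's law may depend on a bound $\kappa$ on the coupling, but not on
the control delay or on $N$. Suppose that slowdowns are at most $B$ and that
the normalized root-mean-square swing must stay below $A\sqrt N$. When
$B/\kappa$ and $A$ exceed an absolute constant, the least possible mean
slowdown is
\[
  \Theta\Bigl(\frac{\kappa^2}{B}+\frac{\kappa}{\log A}\Bigr).
\]
The lower bound comes from a sum rule and a speed limit. The matching schedule
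uses pulses that cancel a harmonic to arbitrarily high order in the unknown
coupling while losing a bounded amount of work. Its guarantee holds for the
nonlinear dynamics, for every $N$ and for all time, and it recovers from any
locked state in time $O(\log^2N)$. For protecting the fundamental alone, with
$1\ll\log A\ll B/\kappa$, the price is $(\pi/2+o(1))\kappa/\log A$. The
logarithmic saving also holds in the unaveraged delay model, for Lipschitz
waveforms, a cap at the mean load, and a range of $A$ that widens as the
coupling weakens.
\end{abstract}

%==============================================================================
\section{Introduction}\label{sec:intro}

\paragraph{The phenomenon.}
A training job draws high power while it computes and low power while it
communicates. When many jobs share a cap, the throttle responds to their total
draw and slows those that are computing. Le Roux Tardif \cite{source} reduced
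this feedback to a Kuramoto system whose $m$-th harmonic is attractive when
$\sin(m\bar\omega\tau)<0$, where $\bar\omega$ is the iteration rate and $\tau$
the control delay. A delay that is harmless at one harmonic may therefore lock
another. The remedy proposed there, phase-scattering, relies on a permanent
spread of iteration rates. The spread must be proportional to the coupling,
and so is the lost throughput. A rigorous account of the cost was left open.

\paragraph{From a remedy to its price.}
A scheduler can do more than assign fixed rates: it can slow different jobs at
different times. We ask for the least mean slowdown that preserves the
$\sqrt N$ scaling, when the scheduler reads no telemetry and does not know the
delay.

\paragraph{Why timing helps.}
Coherence grows from its $N^{-1/2}$ floor at a rate at most $\kappa$. It thus
needs a time $\kappa^{-1}\log A$ to gain a factor $A$. Holding back a random
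half of the fleet by half an iteration would cancel the fundamental if it
could be done instantly. With slowdowns limited to $B$ the manoeuvre takes a
time $\pi/B$. The coupling keeps acting meanwhile and leaves a residue of
relative size $\kappa/B$, which suggests that the saving stops at a factor
$\log(B/\kappa)$. We show that a weak correction, applied after the manoeuvre,
makes the residue exponentially small in $B/\kappa$ for all delays at once. The
saving then reaches the order of $B/\kappa$, and no schedule of the class we
consider does better.

\paragraph{Contributions.}
Items 1--3 concern identical jobs in the averaged model, under
Assumptions~\ref{ass:model} and~\ref{ass:schedule}. All four are proved in
full.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{Two lower bounds.} A schedule with peak slowdown $B$ and
amplification at most $A$ has mean slowdown at least
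$\max\{\kappa^2/B,\ \kappa/\log(4A)\}$ (Proposition~\ref{prop:lower}).
\item \textbf{A schedule that matches them.} For $B/\kappa$ and $A$ above an
absolute constant, one schedule attains this bound up to an absolute factor.
It serves every delay, harmonic and fleet size, and it releases locked fleets
(Proposition~\ref{prop:upper}, Corollary~\ref{cor:price}). All jobs are treated
alike, so no permanent rate diversity is needed.
\item \textbf{A sharp constant.} For the fundamental alone, and
$1\ll\log A\ll B/\kappa$, the price is $(\pi/2+o(1))\kappa/\log A$
(Proposition~\ref{prop:sharp}).
\item \textbf{A saving without averaging.} In the delay model itself, with
Lipschitz waveforms and a cap at the mean load, random phase shifts give the
$1/\log A$ saving over an explicit range of $A$
(Proposition~\ref{prop:full}).
\end{enumerate}

\paragraph{Scope.}
These are statements about a model, and apart from item 3 the constants are not
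optimized. Schedulers that observe the phases are outside the lower bounds. The
quadratic law $\kappa^2/B$ is claimed only for the averaged dynamics.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} sets up
the problem. Section~\ref{sec:analysis} states the results.
Sections~\ref{sec:related}--\ref{sec:conclusion} discuss earlier work and
limits. The proofs are in the appendices.

%==============================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Order parameters and the aggregate swing}
For phases $\theta_1,\dots,\theta_N$ put
\[
  z_m=\frac1N\sum_{j=1}^N e^{\ii m\theta_j},\qquad
  Z=\Bigl(\sum_{m\ge1}\frac{|z_m|^2}{m^2}\Bigr)^{1/2},\qquad
  Y=\sum_{m\ge1}\frac{|z_m|}{m^2}.
\]
Then $Z\le2$ and $Y\le2Z$. A two-level waveform of contrast $\Delta P$ has
Fourier amplitudes at most $2\Delta P/(\pi m)$. By Parseval's identity, the
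root-mean-square swing of the fleet over one iteration, at fixed relative
phases, is at most $(\sqrt2/\pi)\,\Delta P\,NZ$. Independent uniform phases
give $N\E Z^2=\pi^2/6$. Thus $(N\E Z^2)^{1/2}$ is an all-harmonic version of
the coherence amplification factor of \cite{source}.

\subsection{Three classical tools}\label{sub:tools}
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Markov's inequality.} A real polynomial $f$ of degree at most $n$
satisfies $\|f'\|_\infty\le(2n^2/\ell)\|f\|_\infty$ on an interval of length
$\ell$.
\item \textbf{The extended maximum principle.} Let a subharmonic function on a
Jordan domain of the Riemann sphere be bounded above. If its upper limit is at
most $0$ at all but finitely many boundary points, then the function is at
most $0$.
\item \textbf{The Margolus--Levitin inequality} \cite{ml}. For $x\ge0$,
\begin{equation}\label{eq:ml}
  x+\sin x\ \ge\ \tfrac\pi2(1-\cos x).
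\end{equation}
Indeed, the difference vanishes at $0$ and $\pi$, and between them its
derivative changes sign once, from positive to negative. For $x\ge\pi$ the
left side is at least $\pi$.
\end{itemize}

%==============================================================================
\section{From schedules to response functions}\label{sec:model}

\subsection{Standing assumptions and notation}
The letter $C$ denotes absolute constants that may change from line to line.

\begin{assumption}[Identical jobs, averaged coupling]\label{ass:model}
In the frame rotating at $\bar\omega$, a job slowed by $d_j(t)$ obeys
\begin{equation}\label{eq:model}
  \dot\theta_j=-d_j(t)+\frac1N\sum_{l=1}^N\Gamma(\theta_l-\theta_j),\qquad
  \Gamma(x)=\sum_{m\ne0}\frac{k_m}{\ii m}\,e^{\ii mx}.
\end{equation}
The coupling belongs to the class $\G$ of real Lipschitz functions of this
form with $|\Gamma'|\le4\kappa$ and $|k_m|\le\kappa/|m|$.
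\end{assumption}

\noindent\emph{Justification.} For coupling scale $K$, duty cycle $\delta$ and
$1\le M\le\infty$ harmonics, the reduction in \cite[Appendix~B]{source} gives
\begin{equation}\label{eq:km}
  k_m=\frac{\kappa}{m}\sin^2(\pi m\delta)\,e^{-\ii(m\bar\omega\tau+\pi/2)}
  \quad(1\le m\le M),\qquad \kappa=\frac{K}{2\sin^2(\pi\delta)}.
\end{equation}
With $y=x-\bar\omega\tau$ and $F(y)=\sum_{m=1}^M\sin(my)/m$, we have
$\Gamma'=\kappa[F(y)-\frac12F(y+2\pi\delta)-\frac12F(y-2\pi\delta)]$. The
classical bound $|F|<2$ shows that $\Gamma\in\G$ for every $\tau$ and $M$.
\emph{Caveat.} Equation \eqref{eq:model} neglects the effect of the slowdown on
$\Gamma$. It is meant for couplings and slowdowns that are small compared with
$\bar\omega$ and $1/\tau$.

\begin{assumption}[Open-loop schedules]\label{ass:schedule}
A schedule is the law of a jointly measurable random function
$d:[0,\infty)\to[0,B]$. It depends on neither $N$ nor $\Gamma\in\G$. The $d_j$
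are independent copies of $d$, independent of the initial phases.
\end{assumption}

\noindent\emph{Justification.} Jobs need only a common clock and private random
bits. The class contains the fixed detuning of \cite{source}, random jitter,
periodic modulation and timed pauses.

\subsection{The price of incoherence}
The \emph{cost} of a schedule is its mean slowdown
\[
  c=\limsup_{T\to\infty}\frac1T\int_0^T\E d(t)\,\dd t,
\]
so that $c/\bar\omega$ is the fraction of throughput given up. The
\emph{phase loss} over an interval is the integral of $\E d$ over it.

A schedule has \emph{amplification at most $A$} if, starting from independent
uniform phases,
\begin{equation}\label{eq:safe}
  \limsup_{N\to\infty}N\,\E Z(t)^2\le A^2
  \qquad\text{for every $t\ge0$ and every $\Gamma\in\G$.}
\end{equation}
Let $c_*(\kappa,B,A)$ be the infimum of the costs of such schedules. Taking
$N\to\infty$ at fixed $t$ makes \eqref{eq:safe} a weak requirement, which
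strengthens the lower bounds. Our schedule will satisfy it uniformly in $N$
and $t$.

\subsection{Reduction to a response function}
Work in the complex $L^2$ space of one copy of $d$, and let $\Pi v=(\E v)\one$.
Let $U_m(t,s)$ be the propagator of
\begin{equation}\label{eq:lin}
  \dot v=\bigl(-\ii m\,d(t)+k_m\Pi\bigr)v .
\end{equation}
Define the \emph{response} $R_m$ and the free kernel $\Phi_m$ by
\[
  R_m(t,s)=\E[U_m(t,s)\one],\qquad
  \Phi_m(t,s)=\E e^{-\ii m(D(t)-D(s))},\qquad D(t)=\int_0^td .
\]
Since $\frac{\dd}{\dd t}\|v\|^2=2\re k_m\,|\E v|^2$,
\begin{equation}\label{eq:growth}
  |R_m(t,s)|\le\|U_m(t,s)\|\le e^{(t-s)\max(\re k_m,0)} .
\end{equation}
By Duhamel's formula, the mean $r=\E v$ solves
\begin{equation}\label{eq:volterra}
  r(t)=\E\bigl[e^{-\ii mD(t)}v(0)\bigr]+k_m\int_0^t\Phi_m(t,s)r(s)\,\dd s .
\end{equation}

\emph{Responses multiply over consecutive stages that use independent
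randomness.} To see this, split the state after the first stage into its mean
and a centred remainder. The remainder is independent of the second stage. It
therefore stays centred under the free evolution of that stage, and $\Pi$ never
acts on it.

\begin{proposition}[Fluctuations of a large fleet]\label{prop:fluct}
Under Assumptions~\ref{ass:model}--\ref{ass:schedule}, with independent uniform
initial phases and fixed $m\ge1$ and $t\ge0$,
\[
  \lim_{N\to\infty}N\,\E|z_m(t)|^2=\|U_m(t,0)^*\one\|^2\ \ge\ |R_m(t,0)|^2 .
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:lin}.

%==============================================================================
\section{Analysis}\label{sec:analysis}
Assumptions~\ref{ass:model}--\ref{ass:schedule} are in force, except that
\S\ref{sub:full} replaces \eqref{eq:model} by the delay model.

\subsection{The baseline: fixed detuning has linear cost}\label{sub:static}
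Let $d$ be constant in time, and suppose that $c\le\kappa/2$. The Laplace
transform of $\Phi_1(\cdot,0)$ at $\lambda=\kappa/2$ satisfies
\[
  \re\widehat\Phi=\E\frac{\lambda}{\lambda^2+d^2}
  \ge\frac1\lambda\Bigl(1-\frac{c}{2\lambda}\Bigr)\ge\frac1\kappa .
\]
So the sinusoidal coupling with $k_1=1/\widehat\Phi$ lies in $\G$. If its
response were bounded, \eqref{eq:volterra} would give
$\widehat\Phi=(1-k_1\widehat\Phi)\widehat R=0$, a contradiction. By
Proposition~\ref{prop:fluct}, fixed detuning that satisfies \eqref{eq:safe}
costs more than $\kappa/2$, whatever $A$ and $B$ are. The estimate in
\cite{source} therefore has the right order for the scheme considered there.

\subsection{Two lower bounds for time-dependent schedules}
The lower bounds use only the fundamental, and only the physical couplings at a
single known strength.

\begin{proposition}[Sum rule and speed limit]\label{prop:lower}
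Take the coupling \eqref{eq:km} with $\delta=\frac12$, so that $K=2\kappa$.
Suppose that $\limsup_NN\E|z_1(t)|^2\le A^2$ for every $t$, starting from
independent uniform phases.
\begin{enumerate}[label=(\roman*),leftmargin=1.9em]
\item If this holds for every $\bar\omega\tau\in[\pi,2\pi]$, then for all $T>0$
\begin{equation}\label{eq:sumrule}
  \int_0^T\Var d(t)\,\dd t\ \ge\ \kappa^2T-\frac{4\kappa}{\pi}\log A .
\end{equation}
In particular $c\ge\kappa^2/B$.
\item If it holds for $\bar\omega\tau=3\pi/2$, then for all $s\ge0$ and $L>0$
\begin{equation}\label{eq:speed}
  \int_s^{s+L}\E d(t)\,\dd t\ \ge\ \frac\pi2-2Ae^{-\kappa L}.
\end{equation}
In particular $c\ge\kappa/\log(4A)$, and $c\ge(\pi/2-o(1))\kappa/\log A$ as
$A\to\infty$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:lower}. By (i), the time-averaged
variance of the rates must be at least $\kappa^2$ however the slowdowns are
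arranged. Throughput is lost through the mean, so a cheap schedule must supply
this variance in rare, strong bursts. By (ii), every window somewhat longer
than $\kappa^{-1}\log A$ costs the average job about a quarter of an iteration.

\subsection{Erasing a harmonic at bounded cost}

\begin{proposition}[Erasers]\label{prop:eraser}
Let $0<\eta\le1/40$, and let $m,n\ge1$ be integers with
$n\le\eta B/(60\kappa)$. There is a program with values in $[0,B]$, using one
fair coin, such that
\[
  \text{duration}\le\frac{6n^2}{\eta mB},\qquad
  \text{phase loss}\le\frac{\pi/2+16\eta}{m},
\]
and whose response from start to end satisfies $|R_m|\le4e^{-n}$ for every
complex $k_m$ with $|k_m|\le\kappa$.
\end{proposition}
\noindent We call this program an \emph{eraser of order $n$} for harmonic $m$.
It first holds back half the jobs by the angle $\pi/m$. A long, weak tail then
cancels the Taylor expansion of $R_m$ in $k_m$ up to order $n$. The bound on
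the phase loss does not depend on $n$, and this is what produces the quadratic
law. The proof is in Appendix~\ref{app:eraser}.

\subsection{A schedule of optimal order}\label{sub:schedule}
A \emph{scramble} lasts a time $2\pi/B$, during which each job uses a constant
slowdown drawn uniformly from $[0,B]$. Its phase loss is $\pi$.

Fix $\eta=1/40$ and an integer $n$ with $6\le n\le B/(2400\kappa)$, and put
$L=n/(4\kappa)$. For $i=1,2,\dots$, let $2^a$ be the largest power of two
dividing $i$. Run the following, with fresh randomness at every stage.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Cycle $i$, of length $L$.} Apply in turn the erasers of order $n$
for the harmonics $2^a\le m<2^{a+1}$. Scramble once. Set $d=0$ for the rest of
the cycle.
\item \textbf{Extra scrambles.} Apply $\lfloor2^{a/2}\rfloor$ further scrambles
before cycle $i+1$.
\end{enumerate}
The sum of $1/m$ over an octave is at most $1$. The erasers of one cycle
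therefore last at most $n/(10\kappa)$ and lose phase at most $2$, and they fit
in the cycle together with the scramble. Each octave has half the growth-rate
bound of the one below and is visited half as often. The occasional long runs
of scrambles release a locked fleet.

\begin{proposition}[Nonlinear guarantee]\label{prop:upper}
There is an absolute constant $C_0$ with the following property. If
$B\ge C_0\kappa$ and $A\ge C_0$, then for a suitable $n$ this schedule has cost
at most $C_0(\kappa^2/B+\kappa/\log A)$, and
\[
  N\,\E Z(t)^2\le A^2\qquad\text{for every $N\ge1$ and every $\Gamma\in\G$.}
\]
The bound holds for all $t\ge0$ from independent uniform phases. From arbitrary
initial phases it holds for all $t\ge C_0\kappa^{-1}\log A\,\log^2(2N)$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:upper}. Together with
Proposition~\ref{prop:lower} and $|z_1|\le Z$, it gives the main result.

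\begin{corollary}[The price of open-loop phase-scattering]\label{cor:price}
For $B\ge C_0\kappa$ and $A\ge C_0$,
\[
  \max\Bigl\{\frac{\kappa^2}{B},\ \frac{\kappa}{\log(4A)}\Bigr\}
  \ \le\ c_*(\kappa,B,A)\ \le\
  C_0\Bigl(\frac{\kappa^2}{B}+\frac{\kappa}{\log A}\Bigr).
\]
\end{corollary}

The constant in the speed limit cannot be improved.

\begin{proposition}[Sharp price for the fundamental]\label{prop:sharp}
Replace $Z$ by $|z_1|$ in \eqref{eq:safe}. As $A\to\infty$ with
$\kappa\log A/B\to0$, the infimum of the cost is
$(\pi/2+o(1))\,\kappa/\log A$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:eraser}.

\subsection{The unaveraged delay model}\label{sub:full}
Scrambles alone need neither averaging nor identical jobs. Consider the
throttling model of \cite{source} with the cap at the mean load, as in the
simulations there:
\begin{equation}\label{eq:full}
  \dot\varphi_j=(\omega_j-d_j(t))\bigl[1-\chi_j(\varphi_j)\,h(x(t-\tau))\bigr],
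  \qquad x=\frac1N\sum_{j}\bigl(P_j(\varphi_j)-\bar P_j\bigr).
\end{equation}
Here $B\le\omega_j\le\omega_{\max}$. The gates $\chi_j$ and waveforms $P_j$ are
$2\pi$-periodic and Lipschitz, with $|\chi_j|\le1$ and $|P_j'|\le L_P$. Each
$P_j$ has mean $\bar P_j$ and variance at most $\sigma_P^2$ over a period. The
response $h$ is $L_h$-Lipschitz with $h(0)=0$. Put
$\Lambda=\omega_{\max}L_PL_h$. For identical jobs and a linear response,
$\Lambda$ is a waveform-dependent multiple of $K$.

\begin{proposition}[Logarithmic saving without averaging]\label{prop:full}
Let $4\le A\le[\Lambda(\tau+2\pi/B)]^{-1}$. Start a scramble at every multiple
of $\Lambda^{-1}\log(A/2)$, and set $d=0$ otherwise. The cost is
$\pi\Lambda/\log(A/2)$. For every $N$ and every continuous initial history,
\[
  \limsup_{t\to\infty}N\,\E x(t)^2\le A^2\sigma_P^2 .
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:full}.

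%==============================================================================
\section{Related work}\label{sec:related}

\paragraph{Scheduling of training loads.}
The model, the per-harmonic sign law and the linear cost estimate are due to
\cite{source}. A companion paper \cite{companion} treats sharing without delay
and the erosion of a stagger by jitter. Zhu, Tian and Xu \cite{zhu} choose
launch delays by predictive control. Alexakis et al.\ \cite{alexakis} detect
oscillating workloads and retime them. Both use information about the running
jobs. To our knowledge, neither a lower bound for time-dependent open-loop
schedules nor an open-loop guarantee at sublinear cost was available for this
model.

\paragraph{Desynchronization of oscillators.}
Repeated desynchronizing stimuli are an established idea, notably in the
coordinated reset of Tass \cite{tass}. Feedback can suppress synchrony with a
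vanishing control signal \cite{rp}, so the open-loop restriction matters. For
fixed frequencies, \eqref{eq:volterra} is the Volterra equation of Strogatz,
Mirollo and Matthews \cite{smm}.

\paragraph{Speed limits and sum rules.}
Margolus and Levitin \cite{ml} used \eqref{eq:ml} for unitary evolution under a
constant Hamiltonian. A Poisson representation lets us apply it to the
time-dependent, non-unitary equation \eqref{eq:lin}. For two equal groups of
jobs, \eqref{eq:lin} is a Zakharov--Shabat system \cite{zs}. The constant
$\pi/2$ then corresponds to the $L^1$ threshold for eigenvalues of Klaus and
Shaw \cite{ks}. Inequality \eqref{eq:sumrule} is a relative of the trace
formula for that system and of Bode's sensitivity integral.

\paragraph{High-order cancellation.}
Composite pulses in quantum control cancel amplitude errors to any order
\cite{lyc}, and optimal pulses against detuning have been found at low orders
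\cite{vandamme,kukita}. In sigma--delta quantization, G\"unt\"urk
\cite{gunturk} obtained order-$n$ cancellation with bounded $\ell^1$ norm from
filters of length $O(n^2)$; see also \cite{dgk}. We borrow that scaling, and
Proposition~\ref{prop:eraser} is a nonlinear counterpart of it. The iteration
in its proof is that of Graves \cite{graves}.

%==============================================================================
\section{Discussion}\label{sec:discussion}

\paragraph{What each term pays for.}
The term $\kappa/\log A$ is already forced by one known attractive delay. The
proof of the term $\kappa^2/B$ uses the whole attractive window, and some
uncertainty is needed for it. If $k_1=\kappa$ is known and $B\ge2\kappa$, the
fundamental can be protected at cost $O(\kappa/\log A)$ for arbitrarily large
$A$ (end of Appendix~\ref{app:eraser}).

\paragraph{Limits.}
The saving is bought with amplification. At fixed $A$ the price remains linear
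in $\kappa$, and the quadratic term dominates only when $A$ is exponentially
large in $B/\kappa$. That regime marks the limit of the method and is not an
operating recommendation. Erasers rely on exact cancellation, and we do not
claim that they tolerate unknown rate differences or averaging errors.
Proposition~\ref{prop:full} tolerates both, but we prove no matching lower
bound for \eqref{eq:full}. Schedules tailored to a single fleet size, or with
randomness shared between jobs, are not covered by
Proposition~\ref{prop:lower}.

%==============================================================================
\section{Conclusion}\label{sec:conclusion}
For identical jobs in the averaged model, time-dependent open-loop scheduling
lowers the linear cost of fixed detuning by a factor of order
$\min\{B/\kappa,\log A\}$ when this quantity is large, and by no more. Two
questions remain open: the sharp constant in the quadratic regime, and whether
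that regime persists in the unaveraged delay model.

%==============================================================================
\appendix
\section{Linearization at finite $N$}\label{app:lin}
From here on $\|\cdot\|_2$, $\|\cdot\|_4$ and $\|\cdot\|_8$, applied to random
variables, are moment norms.

\begin{lemma}\label{lem:lip}
$|Z(\theta)-Z(\psi)|\le\max_j|\theta_j-\psi_j|$ for all
$\theta,\psi\in\mathbb R^N$.
\end{lemma}
\begin{proof}
Let $0\le\theta_1\le\dots\le\theta_N\le2\pi$ and $g_j=2\pi j/N$. For
$|x|\le2\pi$ we have $\sum_{m\ge1}\cos(mx)/m^2=\pi^2/6-\pi|x|/2+x^2/4$. Average
this over $x=\theta_j-\theta_l$. With variances and covariances taken over a
uniform index,
\[
  Z^2=\frac{\pi^2}6-\Cov(\theta,g)+\frac12\Var\theta
     =\frac12\Var(\theta-g)+\frac{\pi^2}{6N^2}.
\]
(This is the classical formula for Watson's statistic \cite{watson}.) So $Z$ is
$1$-Lipschitz for the maximum norm on this closed cell. The same holds on its
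images under permutations and $2\pi$-shifts of coordinates, and finitely many
such cells cover any segment.
\end{proof}

\begin{lemma}\label{lem:lin}
Fix deterministic initial phases, a coupling $\Gamma\in\G$, and $T>0$. Put
$\psi_j(t)=\theta_j(0)-\int_0^td_j$ and
\[
  f_m=\frac1N\sum_je^{\ii m\psi_j},\qquad u=\max_j|\theta_j-\psi_j|,\qquad
  \zeta=Z(0)+N^{-1/2}.
\]
For $t\le T$ and $m\ge1$, with $Q=e^{C(1+\kappa T)}$,
\begin{gather}
  \|u(t)\|_8\le\tfrac14(e^{8\kappa t}-1)\bigl(Y(0)+CN^{-1/2}\bigr),\qquad
  \|Z(t)\|_8\le Q\zeta,\label{eq:u}\\
  z_m(t)=f_m(t)+k_m\int_0^t\Phi_m(t,s)z_m(s)\,\dd s+e_m(t),\qquad
  \|e_m(t)\|_4\le Qm^2\zeta^{3/2}.\label{eq:err}
\end{gather}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, an average of $N$ independent variables of modulus
at most $1$ is within $CN^{-1/2}$ of its mean in $L^8$. Since
$\E f_m(t)=z_m(0)\Phi_m(t,0)$, this gives $\|f_m\|_8\le|z_m(0)|+CN^{-1/2}$.
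The two bounds defining $\G$ give
\[
  |\dot\theta_j-\dot\psi_j|\le2\kappa\sum_{m\ge1}\frac{|f_m|}{m^2}+8\kappa u .
\]
Gr\"onwall's and Minkowski's inequalities yield the first bound in
\eqref{eq:u}. The second follows from Lemma~\ref{lem:lip} and
$\|Z(\psi)\|_8^2\le\sum_m\|f_m\|_8^2/m^2$.

Put $V_s(x)=\sum_{p\ne0}k_pz_p(s)e^{-\ii px}/(\ii p)$, so that
$\theta_j(t)-\psi_j(t)=\int_0^tV_s(\theta_j(s))\,\dd s$. Taylor's formula gives
\[
  z_m(t)=f_m(t)+\frac{\ii m}N\sum_je^{\ii m\psi_j(t)}
  \int_0^tV_s(\theta_j(s))\,\dd s+O(m^2u(t)^2).
\]
By the Cauchy--Schwarz inequality,
\[
  |V_s(\theta_j)-V_s(\psi_j)|
  \le2\kappa Z\Bigl(\sum_{p\ge1}\frac{\min(2,pu)^2}{p^2}\Bigr)^{1/2}
  \le C\kappa Z\sqrt u .
\]
Since $\zeta\le3$, \eqref{eq:u} shows that dropping the Taylor remainder and
replacing $V_s(\theta_j)$ by $V_s(\psi_j)$ costs at most $Qm^2\zeta^{3/2}$ in
$L^4$. The middle term becomes
\[
  \sum_{p\ne0}\frac{mk_p}{p}\int_0^tz_p(s)\,g_p(t,s)\,\dd s,\qquad
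  g_p(t,s)=\frac1N\sum_je^{\ii m\psi_j(t)-\ii p\psi_j(s)} .
\]
Here $\E g_m=\Phi_m(t,s)$, and $|\E g_p|\le|z_{m-p}(0)|$ for $p\ne m$. Let
$\tilde g_m=g_m-\Phi_m$ and $\tilde g_p=g_p$ otherwise, and put
$H=(\sum_{p\ne0}|\tilde g_p|^2/p^2)^{1/2}$. Because $|m-p|\le2m|p|$, we have
$\|H\|_8\le Cm\zeta$. The terms containing $\tilde g_p$ sum to at most
$\sqrt2\,m\kappa\int_0^tZ(s)H(t,s)\,\dd s$ in modulus. By H\"older's inequality
this is at most $Qm^2\zeta^2$ in $L^4$, which proves \eqref{eq:err}.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:fluct}.}
Apply Lemma~\ref{lem:lin} conditionally on the initial phases. Since
$\E\zeta^3=O(N^{-3/2})$, we get $\|e_m\|_2=O(N^{-3/4})$ uniformly on $[0,t]$.
Let $w(\cdot\,;d)$ solve
$w(t)=e^{-\ii mD(t)}+k_m\int_0^t\Phi_m(t,s)w(s)\,\dd s$. By \eqref{eq:err} and
Gr\"onwall's inequality,
\[
  z_m(t)=\frac1N\sum_je^{\ii m\theta_j(0)}w(t;d_j)+O(N^{-3/4})
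  \quad\text{in }L^2 .
\]
The summands are independent and centred, so $N\E|z_m(t)|^2\to\E|w(t)|^2$.
Uniqueness in \eqref{eq:volterra} gives $\E[U_m(t,0)v]=\E[w(t)v]$ for every
$v$. Hence $U_m(t,0)^*\one=\overline{w(t)}$ and $R_m(t,0)=\E w(t)$.
\hfill$\square$

\section{Proof of the lower bounds}\label{app:lower}
This appendix proves Proposition~\ref{prop:lower}. We drop the index $m=1$.

\paragraph{The sum rule: an upper bound on the response.}
Regard $R(k)=R(T,0)$ as a function of $k=k_1$. It is entire, by iteration of
\eqref{eq:volterra}. As $\bar\omega\tau$ runs over $[\pi,2\pi]$, $k$ runs over
the half-circle $|k|=\kappa$, $\re k\ge0$. There $|R(k)|\le A$, by
Proposition~\ref{prop:fluct}. On the domain $\{\re k>0,\ |k|>\kappa\}$ consider
\[
  g(k)=R(k)\,e^{-T(k-\kappa^2/k)} .
\]
By \eqref{eq:growth}, $g$ is bounded, and $|g|\le1$ on the two boundary rays.
On the half-circle $|g|=|R|\le A$. The bounded harmonic function
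$\frac2\pi\arg\frac{k+\ii\kappa}{k-\ii\kappa}$ equals $1$ on the open
half-circle and $0$ on the open rays. The extended maximum principle gives,
for real $k>\kappa$,
\begin{equation}\label{eq:up}
  \log|R(k)|\le kT-\frac{\kappa^2T}{k}
  +\frac4\pi\arctan\Bigl(\frac\kappa k\Bigr)\log A .
\end{equation}

\paragraph{The sum rule: a lower bound on the response.}
Let $k>B$ be real and put $\sigma(t)=(\Var d(t))^{1/2}\le B/2$. Replacing $d$
by $d-\E d$ in \eqref{eq:lin} multiplies $v$ by a scalar phase. Write
$v=r\one+v^\perp$ with $\E v^\perp=0$ and $v(0)=\one$. While $r\ne0$, we have
almost everywhere
\[
  \frac{\dd}{\dd t}|r|\ge k|r|-\sigma\|v^\perp\|,\qquad
  \frac{\dd}{\dd t}\|v^\perp\|\le\sigma|r| .
\]
So $y=\|v^\perp\|/|r|$ satisfies $\dot y\le\sigma(1+y^2)-ky$ and $y(0)=0$. The
right side is negative at $y=B/k$, uniformly in $t$. Hence $y\le B/k$, the
modulus $|r|$ increases, and $r$ never vanishes. It follows that
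\[
  y(t)\le(1+B^2/k^2)\int_0^te^{-k(t-s)}\sigma(s)\,\dd s .
\]
By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{eq:down}
  \log|R(k)|\ge kT-\int_0^T\sigma y
  \ge kT-\frac{1+B^2/k^2}{k}\int_0^T\sigma^2 .
\end{equation}
Compare \eqref{eq:up} with \eqref{eq:down}, multiply by $k$, and let
$k\to\infty$. This gives \eqref{eq:sumrule}. Since $\Var d\le B\,\E d$, it
follows that $c\ge\kappa^2/B$.

\paragraph{The speed limit.}
Now $k=\kappa>0$, so $\|v\|$ is nondecreasing along \eqref{eq:lin}. Thus
$U(s,0)^{-1}$ and its adjoint are contractions. With $t=s+L$,
\begin{equation}\label{eq:window}
  |R(t,s)|\le\|U(t,s)^*\one\|\le\|U(s,0)^*U(t,s)^*\one\|
  =\|U(t,0)^*\one\|\le A .
\end{equation}
Iterating Duhamel's formula gives
\[
  e^{-\kappa L}R(t,s)=\sum_{p\ge0}e^{-\kappa L}\kappa^p
  \int_{s=t_0<t_1<\dots<t_{p+1}=t}\ \prod_{i=0}^{p}\Phi(t_{i+1},t_i)\,
  \dd t_1\cdots\dd t_p .
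\]
The right side has a probabilistic meaning. Cut $[s,t]$ at the points of a
Poisson process of rate $\kappa$, and use an independent copy of $d$ on each
piece. Let $\Theta\ge0$ be the total integrated slowdown. Then the right side
equals $\E e^{-\ii\Theta}$, and $\E\Theta=\int_s^t\E d$. By \eqref{eq:ml} and
\eqref{eq:window},
\[
  \E\Theta\ge\frac\pi2-\sqrt{1+\pi^2/4}\;|\E e^{-\ii\Theta}|
  \ge\frac\pi2-2Ae^{-\kappa L}.
\]
This is \eqref{eq:speed}. Sum it over consecutive windows. The choices
$\kappa L=\log(4A)$ and $\kappa L=\log A+\log\log A$ give the two stated bounds
on $c$. \hfill$\square$

\section{Construction of the erasers}\label{app:eraser}
This appendix proves Propositions~\ref{prop:eraser} and~\ref{prop:sharp}.

\paragraph{Step 1 -- two groups.}
Put $J=\lceil2n^2/\eta\rceil$ and $\ell=J+\pi/2\le3n^2/\eta$. For
$x\in\mathbb R^J$ with $\|x\|_1\le2/5$, let $q=1$ on $[-\pi/2,0)$ and $q=x_j$
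on $[j-1,j)$. Then $|q|\le1$ and $\int|q|=\pi/2+\|x\|_1<2$. With a fair sign
$\xi=\pm1$, use the slowdown
\[
  d=\tfrac B2\bigl(|q(t)|+\xi q(t)\bigr)\in[0,B],
\]
where $t\in[-\pi/2,J]$ is physical time multiplied by $mB/2$. The duration is
$2\ell/(mB)$ and the phase loss is $m^{-1}\int|q|$.

Put $k=2k_m/(mB)$. The hypothesis on $n$ gives $|k|\ell\le n/10$. The
substitution $v=e^{-\ii\int|q|}(r-\ii\xi s)$ turns \eqref{eq:lin} into
\begin{equation}\label{eq:zs}
  \dot r=kr-qs,\qquad \dot s=qr,\qquad (r,s)(-\pi/2)=(1,0),
\end{equation}
and $|R_m|=|r(J)|$. For a continuous function $f$ on $[0,\ell]$ define
\[
  \mathcal F_x(f)=\sum_{p\ge0}(-1)^p\int_{-\pi/2<t_1<\dots<t_{2p}<J}
  q(t_1)\cdots q(t_{2p})\,f\Bigl(\sum_{i=1}^p(t_{2i}-t_{2i-1})\Bigr)\,
  \dd t_1\cdots\dd t_{2p},
\]
where the term $p=0$ is $f(0)$. Expanding \eqref{eq:zs} in powers of $q$ gives
\begin{equation}\label{eq:F}
  r(J)=\mathcal F_x\bigl(u\mapsto e^{k(\ell-u)}\bigr),\qquad
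  |\mathcal F_x(f)|\le\cosh(2)\|f\|_\infty\le4\|f\|_\infty .
\end{equation}
Let $\mathcal P$ be the real polynomials of degree at most $n$, with the
supremum norm on $[0,\ell]$. We seek $x$ such that $\mathcal F_x=0$ in the dual
space $\mathcal P^*$. By Markov's inequality, $\|f'\|\le\eta\|f\|$ on
$\mathcal P$.

\paragraph{Step 2 -- the linear part.}
Define $S:\mathbb R^J\to\mathcal P^*$ by $(Sx)(f)=\sum_jx_j\int_{j-1}^jf$. Some
cell $[j-1,j]$ lies entirely within distance $3$ of a maximum point of $|f|$.
Therefore
\[
  \max_j\Bigl|\int_{j-1}^jf\Bigr|\ge(1-3\eta)\|f\|\ge\tfrac12\|f\| .
\]
By the Hahn--Banach theorem, every $\phi\in\mathcal P^*$ equals $Sx$ for some
$x$ with $\|x\|_1\le2\|\phi\|$.

\paragraph{Step 3 -- the remainder.}
Define $\widetilde{\mathcal F}_x$ like $\mathcal F_x$, but with each $t_i$
replaced by $\max(t_i,0)$ in the argument of $f$. That argument moves by at
most $\pi/2$, so the value of $f\in\mathcal P$ moves by at most
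$\frac\pi2\eta\|f\|$. Summing the series shows that
$x\mapsto\mathcal F_x-\widetilde{\mathcal F}_x$ is Lipschitz from the ball
$\|x\|_1\le2/5$ to $\mathcal P^*$, with constant $\frac\pi2\eta\sinh2$. At
$x=0$ its norm is at most $\frac\pi2\eta\cosh\frac\pi2\le4\eta$.

In $\widetilde{\mathcal F}_x$ the negative times can be integrated and summed
out. Terms with an even number of positive times acquire the factor
$\cos\frac\pi2=0$. Terms with an odd number acquire $\sin\frac\pi2=1$. Hence
\[
  \widetilde{\mathcal F}_x(f)=-\sum_{p\ge0}(-1)^p
  \int_{0<t_0<\dots<t_{2p}<J}q(t_0)\cdots q(t_{2p})\,
  f\Bigl(t_0+\sum_{i=1}^p(t_{2i}-t_{2i-1})\Bigr)\,\dd t_0\cdots\dd t_{2p}.
\]
The term $p=0$ is $-(Sx)(f)$. The other terms together have Lipschitz constant
at most $\cosh(2/5)-1$. So $\mathcal F_x=-Sx+\mathcal E(x)$, where
\[
  \|\mathcal E(0)\|\le4\eta,\qquad
  \operatorname{Lip}\mathcal E\le\tfrac{\pi}{80}\sinh2+\cosh\tfrac25-1<\tfrac14 .
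\]

\paragraph{Step 4 -- exact cancellation.}
Start from $x^0=0$. By Step 2, choose $x^{i+1}$ with
$S(x^{i+1}-x^i)=\mathcal F_{x^i}$ and
$\|x^{i+1}-x^i\|_1\le2\|\mathcal F_{x^i}\|$. Then
$\mathcal F_{x^{i+1}}=\mathcal E(x^{i+1})-\mathcal E(x^i)$. By induction,
\[
  \|\mathcal F_{x^i}\|\le4\eta\,2^{-i},\qquad
  \|x^i\|_1\le16\eta(1-2^{-i})\le\tfrac25 .
\]
The iterates converge to some $x$ with $\|x\|_1\le16\eta$ and $\mathcal F_x=0$
on $\mathcal P$. In \eqref{eq:F} we may therefore subtract the first $n$ terms
of the exponential series. This gives
\[
  |r(J)|\le4\,\frac{(|k|\ell)^n}{n!}\,e^{|k|\ell}
  \le4\Bigl(\frac{e^{1.1}}{10}\Bigr)^n\le4e^{-n},
\]
and proves Proposition~\ref{prop:eraser}. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
The lower bound is Proposition~\ref{prop:lower}(ii). For the upper bound, fix
$\eta$ and take $n=\lceil\log A\rceil+2$. In the stated limit, an eraser of
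order $n$ for $m=1$ eventually exists, and its duration $T_e$ satisfies
$\kappa T_e=o(\log A)$. Start it, with a fresh coin, at each multiple of
$L=\kappa^{-1}\log(A/2)-T_e$, and set $d=0$ otherwise.

Put $W(t)=\|U(t,0)^*\one\|$. For $t\in[iL,(i+1)L]$ we have
$U(t,iL)^*\one=\overline{R(t,iL)}\,\one+b\xi$, where $\xi$ is the current coin
and $|b|\le e^{\kappa L}$. The coin is centred and independent of the past, so
$U(iL,0)^*\xi=e^{\ii D(iL)}\xi$. This unit vector is orthogonal to
$U(iL,0)^*\one$. Hence
\begin{equation}\label{eq:W}
  W(t)^2\le|R(t,iL)|^2\,W(iL)^2+e^{2\kappa L}.
\end{equation}
During the eraser $|R(t,iL)|\le e^{\kappa T_e}$. Afterwards
$|R(t,iL)|\le4e^{-n}e^{\kappa L}\le\frac12$. Therefore
$W(iL)^2\le\frac43e^{2\kappa L}$ for all $i$, and
$W(t)^2\le\frac73e^{2\kappa(L+T_e)}\le A^2$ for all $t$. By
Proposition~\ref{prop:fluct} the schedule meets the requirement. Its cost is at
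most $(\pi/2+16\eta)/L$, and $\eta$ is arbitrarily small. \hfill$\square$

\paragraph{A known coupling.}
If $k_1=\kappa$ and $B\ge2\kappa$, take $q\equiv1$ in \eqref{eq:zs}. Then
$\ddot r-k\dot r+r=0$ with $0<k\le1$, so $r$ vanishes within scaled time
$2\pi/\sqrt3$. Stopping at that zero gives $R_1=0$ with phase loss less than
$4$. Using this pulse in \eqref{eq:W} proves the claim made in
Section~\ref{sec:discussion}.

\section{The nonlinear guarantee}\label{app:upper}
This appendix proves Proposition~\ref{prop:upper}. Here $Q$ denotes quantities
bounded by $e^{Cn}$, uniformly in $N$ and $\Gamma$. A \emph{step} is either a
cycle or one extra scramble. Every step lasts at most $L$ and uses fresh
randomness. Lemma~\ref{lem:lin} therefore applies to it, conditionally on the
past.

\paragraph{Step 1 -- decay of the linear response.}
Let $R_m^{(i)}$ be the response of step $i$. For an extra scramble, $\Phi_m$
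from start to end is zero. So \eqref{eq:growth} and \eqref{eq:volterra} give
$|R_m^{(i)}|\le e^{2\pi\kappa/B}-1\le\frac12$. For a cycle,
$|R_m^{(i)}|\le e^{\kappa L/m}$, with a further factor $4e^{-n}$ if the cycle
erases $m$.

Let $2^a\le m<2^{a+1}$. Any $2^{a+1}$ consecutive cycles include one that
erases $m$, and $2^{a+1}\kappa L/m\le n/2$. Their responses thus have product
at most $4e^{-n/2}\le\frac12$ in modulus. Fewer cycles contribute at most
$e^{n/2}$. Since $2^{a+1}\le2m$, any $l$ consecutive steps satisfy
\begin{equation}\label{eq:prod}
  \bigl|R_m^{(i)}\cdots R_m^{(i+l-1)}\bigr|\le2e^{n/2}\,2^{-l/(2m)} .
\end{equation}

\paragraph{Step 2 -- one nonlinear step.}
Unprimed quantities refer to the start of step $i$ and primed ones to its end.
In Steps 2 and 3, moment norms are conditional on the past. For a fixed $Q_0$
with $1\le Q_0\le e^{Cn}$,
\begin{align}
  \|z_m'-R_m^{(i)}z_m\|_4&\le Qm^2\bigl(Z^{3/2}+N^{-1/2}\bigr),\label{eq:s1}\\
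  \|Z'\|_4&\le Q_0\bigl(Y+N^{-1/2}\bigr),\label{eq:s2}\\
  \|Z'\|_4&\le\tfrac12Z+CN^{-1/2}\qquad\text{for an extra scramble.}
  \label{eq:s3}
\end{align}
To prove \eqref{eq:s1}, subtract $z_m$ times the Volterra equation for $R_m$
from \eqref{eq:err}. The forcing that remains is $f_m-\E f_m+e_m$, and
Gr\"onwall's inequality applies.

Every step contains a scramble, so its final free phases $\psi_j'$ are
independent and uniform. Thus $\|Z(\psi')\|_4\le CN^{-1/2}$. Now
Lemma~\ref{lem:lip} and \eqref{eq:u} give \eqref{eq:s2}. They also give
\eqref{eq:s3}, because $Y\le2Z$ and $e^{16\pi\kappa/B}\le2$. Note that
\eqref{eq:s3} is a contraction from every configuration, including locked ones.

\paragraph{Step 3 -- a Lyapunov function near incoherence.}
Put $M_0=\lceil4Q_0^2\rceil$ and $\lambda=2^{-1/(2M_0)}$. For $m\le M_0$ define
deterministic weights
\[
  w_m^{(i)}=\sup_{l\ge0}\lambda^{-l}\bigl|R_m^{(i)}\cdots R_m^{(i+l-1)}\bigr| ,
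\]
where the empty product is $1$. By \eqref{eq:prod}, $1\le w_m^{(i)}\le2e^{n/2}$.
By definition, $w_m^{(i+1)}|R_m^{(i)}|\le\lambda w_m^{(i)}$. At the start of
step $i$ set
\[
  \Sigma=\sum_{m=1}^{M_0}w_m^{(i)}|z_m|,\qquad X=\Sigma+\beta Z,\qquad
  \beta=\frac{1-\lambda}{2Q_0},\qquad \mu=\frac{1+\lambda}2\ge\frac34 .
\]
The numbers $M_0$, $1/\beta$ and $1/(1-\mu)$ are at most $Q$. Also
$Z/Q\le X\le QZ\le2Q$. Applying the Cauchy--Schwarz inequality to the harmonics
above $M_0$ gives
\[
  Y\le\Sigma+Z/\sqrt{M_0}\le\Sigma+Z/(2Q_0).
\]
Hence \eqref{eq:s1} and \eqref{eq:s2} give, for a fixed $Q_1$ with
$1\le Q_1\le e^{Cn}$,
\[
  \|X'\|_4\le\mu\Sigma+\bigl(\tfrac12\beta+Q_1\sqrt Z\bigr)Z+Q_1N^{-1/2}.
\]
Let $\rho=\beta^3/(16Q_1^2)$, so that $1/\rho\le Q$. If $X\le\rho$, then
$Q_1\sqrt Z\le\beta/4$, and so $\|X'\|_4\le\mu X+Q_1N^{-1/2}$. By convexity,
$(\mu X+y)^p\le\mu X^p+(1-\mu)^{1-p}y^p$ for $y\ge0$. Therefore
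\begin{equation}\label{eq:drift}
  \E[X'^p\mid\text{past}]\le\mu X^p+QN^{-p/2}
  \qquad\text{on }\{X\le\rho\},\quad p=2,4 .
\end{equation}

\paragraph{Step 4 -- all times.}
Let $b=\lceil\log_2N\rceil+1$. Call a step boundary \emph{fresh} if the $b$
steps before it are all extra scrambles. If the initial phases are independent
and uniform, call time $0$ fresh as well. Iterating \eqref{eq:s3} from $Z\le2$
shows that, unconditionally, $\|Z\|_4\le CN^{-1/2}$ at every fresh boundary.

A run of at least $b$ extra scrambles follows every cycle whose index is
divisible by the least power of two that is at least $b^2$. So the first fresh
boundary occurs by time $Cb^2L$. Every later boundary comes at most $Cb^3$
steps after a fresh one.

By \eqref{eq:drift} with $p=4$, the quantity $\E\min(X,\rho)^4$ increases by at
most $Q/N^2$ per step. (On $\{X>\rho\}$ the truncated variable cannot
increase.) At a fresh boundary it is at most $Q/N^2$. Thus, at every boundary
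from the first fresh one onward,
\[
  \Pr(X>\rho)\le Qb^3/N^2\le Q/N .
\]
Since $X'\le Q$ always, \eqref{eq:drift} with $p=2$ now gives
$\E X'^2\le\mu\,\E X^2+Q/N$. Iteration yields $\E X^2\le Q/N$ at all these
boundaries. The second bound in \eqref{eq:u} extends the estimate to times
within a step. So there is an absolute constant $C_1$ such that
$N\E Z(t)^2\le e^{C_1n}$ from the first fresh boundary onward.

\paragraph{Step 5 -- the cost.}
The first $I$ cycles are followed by at most $\sum_{a\ge0}I2^{-a}2^{a/2}\le4I$
extra scrambles in total. Hence $c\le(2+\pi+4\pi)/L\le72\kappa/n$. Take
\[
  n=\Bigl\lfloor\min\Bigl\{\frac{B}{2400\kappa},\ \frac{2\log A}{C_1}\Bigr\}
  \Bigr\rfloor ,
\]
which is at least $6$ when $C_0$ is large. This gives the stated cost and
amplification. The recovery time is at most
$Cb^2L\le C_0\kappa^{-1}\log A\,\log^2(2N)$. \hfill$\square$

\section{Scrambling in the delay model}\label{app:full}
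This appendix proves Proposition~\ref{prop:full}. Put $t_s=2\pi/B$ and
$L=\Lambda^{-1}\log(A/2)$. Since $\Lambda(\tau+t_s)\le1/A\le\log(A/2)$, we have
$\tau+t_s\le L$. The cost is $\pi/L$.

Let $I_i=[iL+t_s,(i+1)L+t_s]$ and $S_i=\sup_{t\in I_i}\|x(t)\|_2$, which is
finite because $x$ is bounded. For $t\in I_i$, the free phases
$\varphi_j(iL)+\int_{iL}^t(\omega_j-d_j)$ are independent and uniform modulo
$2\pi$, given the history up to $iL$. By \eqref{eq:full}, each differs from
$\varphi_j(t)$ by at most $\omega_{\max}L_h\int_{iL-\tau}^t|x|$. For $i\ge1$ we
have $[iL-\tau,iL+t_s]\subset I_{i-1}$, and so
\[
  \|x(t)\|_2\le\frac{\sigma_P}{\sqrt N}+\frac{S_{i-1}}{A}
  +\Lambda\int_{iL+t_s}^t\|x(s)\|_2\,\dd s .
\]
Gr\"onwall's inequality and $e^{\Lambda L}=A/2$ give
$S_i\le\frac12S_{i-1}+\frac12A\sigma_P/\sqrt N$. Hence
$\limsup_iS_i\le A\sigma_P/\sqrt N$. \hfill$\square$

%==============================================================================
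\begin{thebibliography}{99}\small

\bibitem{source} B.~Le Roux Tardif. Do co-located AI training jobs synchronize?
Load-dependent throttling as a coupling mechanism for phase-locking behind a
shared power cap. arXiv:2607.19638, 2026.

\bibitem{companion} B.~Le Roux Tardif. Anonymous sharing is pairwise
phase-blind. arXiv:2607.28377, 2026.

\bibitem{zhu} J.~Zhu, Y.~Tian and Y.~Xu. Phase-coordinated model predictive
control for AI training power smoothing. arXiv:2610.36441, 2026.

\bibitem{alexakis} Z.~A. Alexakis, L.~Zhou, S.~Gokul Krishnan and
C.~Konstantinou. Rented oscillations: multi-tenant data center workload
synchronization attacks and mitigation. arXiv:2611.23666, 2026.

\bibitem{tass} P.~A. Tass. A model of desynchronizing deep brain stimulation
with a demand-controlled coordinated reset of neural subpopulations.
\emph{Biol. Cybern.} 89:81--88, 2003.

\bibitem{rp} M.~G. Rosenblum and A.~S. Pikovsky. Controlling synchronization in
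an ensemble of globally coupled oscillators. \emph{Phys. Rev. Lett.} 92:114102,
2004.

\bibitem{smm} S.~H. Strogatz, R.~E. Mirollo and P.~C. Matthews. Coupled
nonlinear oscillators below the synchronization threshold: relaxation by
generalized Landau damping. \emph{Phys. Rev. Lett.} 68:2730--2733, 1992.

\bibitem{ml} N.~Margolus and L.~B. Levitin. The maximum speed of dynamical
evolution. \emph{Physica D} 120:188--195, 1998.

\bibitem{zs} V.~E. Zakharov and A.~B. Shabat. Exact theory of two-dimensional
self-focusing and one-dimensional self-modulation of waves in nonlinear media.
\emph{Sov. Phys. JETP} 34:62--69, 1972.

\bibitem{ks} M.~Klaus and J.~K. Shaw. On the eigenvalues of Zakharov--Shabat
systems. \emph{SIAM J. Math. Anal.} 34:759--773, 2003.

\bibitem{lyc} G.~H. Low, T.~J. Yoder and I.~L. Chuang. Optimal arbitrarily
accurate composite pulse sequences. arXiv:1307.2211, 2013.

\bibitem{vandamme} L.~Van Damme, Q.~Ansel, S.~J. Glaser and D.~Sugny. Robust
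optimal control of two-level quantum systems. arXiv:1704.07653, 2017.

\bibitem{kukita} S.~Kukita, H.~Kiya and Y.~Kondo. Optimal quantum controls
robust against detuning error. arXiv:2405.11170, 2024.

\bibitem{gunturk} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with
exponential accuracy. \emph{Comm. Pure Appl. Math.} 56:1608--1630, 2003.

\bibitem{dgk} P.~Deift, C.~S. G\"unt\"urk and F.~Krahmer. An optimal family of
exponentially accurate one-bit sigma-delta quantization schemes.
arXiv:1001.5079, 2010.

\bibitem{graves} L.~M. Graves. Some mapping theorems. \emph{Duke Math. J.}
17:111--114, 1950.

\bibitem{watson} G.~S. Watson. Goodness-of-fit tests on a circle.
\emph{Biometrika} 48:109--114, 1961.

\end{thebibliography}
\end{document}
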